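# A Direct Proof of Subdifferential Estimates for Marginal Functions in Banach Spaces

Claude

*Autonomous unpublished manuscript*

We give a short proof of the Mordukhovich–Shao estimates for the basic and singular subdifferentials of marginal functions in arbitrary Banach spaces. The hypotheses are the original ones: a constraint multifunction with closed graph, a lower semicompact solution multifunction, and a cost that is lower semicontinuous on the constraint graph and strictly differentiable at the reference solutions. Both estimates follow from one inequality for ε-normals to the epigraph, with no sum rule and no limiting representation of subgradients. The same device yields the accompanying chain rules, in which either the outer function is strictly differentiable and the inner mapping is Lipschitzian, or the inner mapping has an invertible strict derivative.

*Keywords:* Marginal functions, limiting normals, singular subgradients, coderivatives, chain rules, Banach spaces

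*2020 Mathematics Subject Classification:* Primary 49J52; Secondary 49J53, 90C31

## 1. Introduction

The optimal value of a parametric minimization problem is seldom a differentiable function of the parameter. A basic task of nonsmooth analysis is therefore to estimate the subgradients of the *marginal function*

$$m(x):=\inf\{\varphi(x,y)\mid y\in\Phi(x)\} \tag{1.1}$$

in terms of the cost $\varphi$ and the constraint multifunction $\Phi$. Mordukhovich and Shao [9, Theorem 4.1] did this for the sequential limiting subdifferential and its singular counterpart, assuming strict differentiability of the cost along with closedness and compactness conditions recalled in Section 3. Their theorem places no geometric restriction on the Banach spaces involved.

The proof in [9] goes through the auxiliary function $f=\varphi+\delta(\cdot,\operatorname{gph}\Phi)$, where $\delta$ denotes the indicator function. Two separate limiting arguments take basic and singular subgradients of $m$ to those of $f$. Two sum rules, each with its own limiting argument, then remove $\varphi$ from $f$. The basic half also depends on Kruger's theorem [4] representing subgradients as limits of ε-subgradients. The monograph [6, Section 1.3.4] follows the same scheme, and we know of no simpler earlier proof in this generality.

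In this paper we replace these four arguments and Kruger's theorem by a single estimate. It rests on the following observation: if $r_k\ge\varphi(x_k,y_k)$, then the mapping

$$(x,y)\longmapsto\big(x,\ r_k+\varphi(x,y)-\varphi(x_k,y_k)\big) \tag{1.2}$$

sends the graph of $\Phi$ into the epigraph of $m$ and sends $(x_k,y_k)$ to $(x_k,r_k)$. Substituting (1.2) into the inequality that defines an ε-normal to the epigraph produces an approximate normal to the graph. It makes no difference whether the normal is horizontal, so the basic and singular estimates are proved together.

Pulling normals back along a mapping is a familiar idea. It underlies the rules for normals to set images in Rockafellar–Wets [10, Theorem 6.43] and, in Banach spaces, in Mordukhovich–Nam–Wang [7]. Benko–Gfrerer–Outrata [1] and Benko–Mehlitz [2] build finite dimensional calculus, including that of marginal functions, around rules of this type. Closest to our computation are the estimates for exact Fréchet subgradients of $m$ at a single point in Mordukhovich–Nam–Yen [8, Theorem 1] and for their singular analogues in Hai–Lara–Mordukhovich [3, Theorem 3.4(i)]. A vertical shift like that in (1.2) occurs in the proof of the singular sum rule in [9], and our opening compactness argument is also taken from [9]. What we add is the use of (1.2) to pass directly from limiting normals of $\operatorname{epi}m$ to those of $\operatorname{gph}\Phi$. The subdifferential formulas themselves are known.

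Section 2 collects the definitions. Section 3 proves the main theorem from these definitions alone. Section 4 applies the same device to the other principal results of [9], namely its two chain rules and its sum rules.

All spaces are real Banach spaces, and products carry the sum norm. We write $X^*$ for the dual of $X$, $\xrightarrow{w^*}$ for weak-star convergence, $A^*$ for the adjoint of an operator $A$, and $\operatorname{cl}\Omega$ for the closure of a set $\Omega$. The graph of $\Phi:X\rightrightarrows Y$ is $\operatorname{gph}\Phi:=\{(x,y)\mid y\in\Phi(x)\}$. For $f:X\to\bar{\mathbb R}:=[-\infty,\infty]$, the set of points where $f$ is finite is $\operatorname{dom}f$, and $\operatorname{epi}f:=\{(x,r)\in X\times\mathbb R\mid r\ge f(x)\}$. "Lower semicontinuous" is abbreviated to l.s.c.

## 2. Basic definitions

We use the constructions of [9, Section 2] without change.

**Definition 2.1.** Let $\Omega\subset Z$ and $\varepsilon\ge0$. A functional $z^*\in Z^*$ is an *ε-normal* to $\Omega$ at $z\in\operatorname{cl}\Omega$ if

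$$\limsup_{u\to z,\ u\in\Omega}\frac{\langle z^*,u-z\rangle}{\|u-z\|}\le\varepsilon.$$

The *normal cone* $N(\bar z;\Omega)$ consists of the weak-star limits of sequences of $\varepsilon_k$-normals to $\Omega$ at points $z_k\in\operatorname{cl}\Omega$, where $z_k\to\bar z$ and $\varepsilon_k\downarrow0$.

Since the numbers $\varepsilon_k$ may be slightly enlarged, $z^*\in N(\bar z;\Omega)$ means precisely that there are sequences $z_k\to\bar z$ in $\operatorname{cl}\Omega$, $z_k^*\xrightarrow{w^*}z^*$, and $0<\varepsilon_k\to0$ with

$$\langle z_k^*,z-z_k\rangle\le\varepsilon_k\|z-z_k\|\quad\text{for all }z\in\Omega\text{ near }z_k. \tag{2.1}$$

Here and below, the neighborhood meant by "near $z_k$" may depend on $k$.

**Definition 2.2.** The *(basic) subdifferential* and the *singular subdifferential* of $f:X\to\bar{\mathbb R}$ at $\bar x\in\operatorname{dom}f$ are

$$\partial f(\bar x):=\{x^*\mid (x^*,-1)\in N((\bar x,f(\bar x));\operatorname{epi}f)\},$$

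$$\partial^\infty f(\bar x):=\{x^*\mid (x^*,0)\in N((\bar x,f(\bar x));\operatorname{epi}f)\}.$$

Both sets are empty when $\bar x\notin\operatorname{dom}f$. The *coderivative* of $\Phi:X\rightrightarrows Y$ at $(\bar x,\bar y)\in\operatorname{gph}\Phi$ is given by

$$D^*\Phi(\bar x,\bar y)(y^*):=\{x^*\mid (x^*,-y^*)\in N((\bar x,\bar y);\operatorname{gph}\Phi)\}.$$

**Definition 2.3.** A mapping $F$ from a neighborhood of $\bar z\in Z$ into $W$ is *strictly differentiable* at $\bar z$ if there is a bounded linear operator $F'(\bar z):Z\to W$ such that

$$\|F(z)-F(u)-F'(\bar z)(z-u)\|=o(\|z-u\|)\quad\text{as }z,u\to\bar z.$$

Such a mapping is Lipschitz continuous around $\bar z$. Given $z_k\to\bar z$, let $\gamma_k$ be the least Lipschitz constant of $F-F'(\bar z)$ on the ball of radius $1/k$ about $z_k$, for $k$ large. These balls shrink to $\bar z$, so $\gamma_k\to0$, and

$$\|F(z)-F(z_k)-F'(\bar z)(z-z_k)\|\le\gamma_k\|z-z_k\|\quad\text{for all }z\text{ near }z_k. \tag{2.2}$$

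## 3. Subdifferentiation of marginal functions

Let $\varphi:X\times Y\to\bar{\mathbb R}$ and $\Phi:X\rightrightarrows Y$, let $m$ be given by (1.1), and define the *solution multifunction*

$$M(x):=\{y\in\Phi(x)\mid\varphi(x,y)=m(x)\}.$$

We call $M$ *lower semicompact* around $\bar x$ if $\bar x$ has a neighborhood $U$ with the following property: whenever $x_k\to x\in U$, there are points $y_k\in M(x_k)$ that converge in norm along a subsequence.

Inclusions (3.2) and (3.3) below are [9, Theorem 4.1], under the same hypotheses.

**Theorem 3.1.** *Suppose that $\operatorname{gph}\Phi$ is closed, that $\varphi$ is l.s.c. on $\operatorname{gph}\Phi$, and that $M$ is lower semicompact around $\bar x\in\operatorname{dom}m$. Suppose also that $\varphi$ is strictly differentiable at each point of $\{\bar x\}\times M(\bar x)$. Then for every $(x^*,-\lambda)\in N((\bar x,m(\bar x));\operatorname{epi}m)$ there is $\bar y\in M(\bar x)$ such that*

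$$(x^*,0)-\lambda\varphi'(\bar x,\bar y)\in N((\bar x,\bar y);\operatorname{gph}\Phi). \tag{3.1}$$

*In particular,*

$$\partial m(\bar x)\subset\bigcup_{\bar y\in M(\bar x)}\big[\varphi'_x(\bar x,\bar y)+D^*\Phi(\bar x,\bar y)(\varphi'_y(\bar x,\bar y))\big], \tag{3.2}$$

$$\partial^\infty m(\bar x)\subset\bigcup_{\bar y\in M(\bar x)}D^*\Phi(\bar x,\bar y)(0). \tag{3.3}$$

**Proof.** Suppose that points $(x_k,r_k)\in\operatorname{epi}m$ converge to $(x,r)\in U\times\mathbb R$. Along a subsequence there are $y_k\in M(x_k)$ converging to some $y$. Since $\operatorname{gph}\Phi$ is closed, $y\in\Phi(x)$. Since $\varphi(x_k,y_k)=m(x_k)\le r_k$,

$$m(x)\le\varphi(x,y)\le\liminf_{k\to\infty}\varphi(x_k,y_k)\le r.$$

Thus $\operatorname{epi}m$ contains all its limit points in $U\times\mathbb R$, and $y\in M(x)$ if $r=m(x)$.

Now take sequences $(x_k,r_k)\to(\bar x,m(\bar x))$, $(x_k^*,-\lambda_k)\xrightarrow{w^*}(x^*,-\lambda)$, and $\varepsilon_k\to0$ satisfying (2.1) for $\Omega=\operatorname{epi}m$. By the preceding paragraph we may assume that $(x_k,r_k)\in\operatorname{epi}m$ and that

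$$z_k:=(x_k,y_k)\to\bar z:=(\bar x,\bar y)\quad\text{with }y_k\in M(x_k),\ \ \bar y\in M(\bar x).$$

Put $a:=\varphi'(\bar z)$, let $l$ be a Lipschitz constant of $\varphi$ around $\bar z$, and take $\gamma_k\to0$ from (2.2) with $F=\varphi$.

Fix a large $k$. For $z=(x,y)\in\operatorname{gph}\Phi$ near $z_k$, set $t:=\varphi(z)-\varphi(z_k)$. Since $r_k\ge\varphi(z_k)$, we have

$$r_k+t\ge\varphi(z)\ge m(x).$$

Hence $(x,r_k+t)\in\operatorname{epi}m$, and this point is near $(x_k,r_k)$ because $|t|\le l\|z-z_k\|$. Applying (2.1) to the first bracket below and (2.2) to the second, we obtain

$$\begin{aligned}
\langle(x_k^*,0)-\lambda_ka,\,z-z_k\rangle
&=\big[\langle x_k^*,x-x_k\rangle-\lambda_kt\big]+\lambda_k\big[t-\langle a,z-z_k\rangle\big]\\
&\le\varepsilon_k\big(\|x-x_k\|+|t|\big)+|\lambda_k|\gamma_k\|z-z_k\|\\
&\le\big((1+l)\varepsilon_k+|\lambda_k|\gamma_k\big)\|z-z_k\|.
\end{aligned} \tag{3.4}$$

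The last coefficient tends to zero, and $(x_k^*,0)-\lambda_ka\xrightarrow{w^*}(x^*,0)-\lambda a$. So (3.4) is condition (2.1) for $\Omega=\operatorname{gph}\Phi$, which proves (3.1). By Definition 2.2, the cases $\lambda=1$ and $\lambda=0$ are (3.2) and (3.3). □

**Remark 3.2.** (a) The proof does not use completeness of $X$ or $Y$.

(b) For (3.3), strict differentiability can be weakened to Lipschitz continuity of $\varphi$ around each point of $\{\bar x\}\times M(\bar x)$, as is also implicit in [9]. Indeed, (3.4) then holds with $a=0$ and $\gamma_k=l$, and $|\lambda_k|\gamma_k\to0$ because $\lambda_k\to0$.

## 4. Chain rules and sum rules

This section is independent of Section 3. We again substitute a mapping into (2.1), this time a mapping between two epigraphs.

Besides the uniform boundedness principle we need, as does [9], the *inverse mapping theorem* of Leach [5]. It states that if $\Phi:X\to Y$ is strictly differentiable at $\bar x$ and $\Phi'(\bar x)$ is bijective, then $\Phi$ maps an open neighborhood of $\bar x$ homeomorphically onto an open neighborhood of $\Phi(\bar x)$, and the local inverse is strictly differentiable at $\Phi(\bar x)$ with derivative $\Phi'(\bar x)^{-1}$.

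The first result is [9, Theorem 4.3]. The lower semicontinuity of $\varphi_2$ assumed there is not needed; compare [6, Section 1.3.4].

**Theorem 4.1.** *Let $f(x):=\varphi_1(x)+\varphi_2(\Phi(x))$, where $\varphi_2:Y\to\bar{\mathbb R}$ is arbitrary and $\Phi:X\to Y$ has a bijective strict derivative $A$ at $\bar x$. Put $\bar y:=\Phi(\bar x)$.*

(i) *If $\varphi_1$ is strictly differentiable at $\bar x$, then $\partial f(\bar x)=\varphi_1'(\bar x)+A^*\partial\varphi_2(\bar y)$.*

(ii) *If $\varphi_1$ is Lipschitz continuous around $\bar x$, then $\partial^\infty f(\bar x)=A^*\partial^\infty\varphi_2(\bar y)$.*

**Proof.** We may assume that $\varphi_2(\bar y)$ is finite, since otherwise all the sets are empty. Put $(\lambda,a):=(1,\varphi_1'(\bar x))$ in case (i) and $(\lambda,a):=(0,0)$ in case (ii). For suitable open neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$, the mapping

$$H(x,r):=(\Phi(x),\,r-\varphi_1(x))$$

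is a homeomorphism of $U\times\mathbb R$ onto $V\times\mathbb R$ with some Lipschitz constant $l$. Within these open sets it carries $\operatorname{epi}f$ onto $\operatorname{epi}\varphi_2$, and hence $\operatorname{cl}\operatorname{epi}f$ onto $\operatorname{cl}\operatorname{epi}\varphi_2$.

Let $(y^*,-\lambda)\in N((\bar y,\varphi_2(\bar y));\operatorname{epi}\varphi_2)$, and take functionals $(y_k^*,-\lambda_k)$ and numbers $\varepsilon_k$ as in (2.1). For large $k$ the corresponding base points have the form $H(x_k,r_k)$, where $(x_k,r_k)\to(\bar x,f(\bar x))$ in $\operatorname{cl}\operatorname{epi}f$. For $(x,r)\in\operatorname{epi}f$ near $(x_k,r_k)$ we have

$$\begin{aligned}
&\langle A^*y_k^*+\lambda_ka,\,x-x_k\rangle-\lambda_k(r-r_k)\\
&\quad=\langle(y_k^*,-\lambda_k),\,H(x,r)-H(x_k,r_k)\rangle-\langle y_k^*,\,\Phi(x)-\Phi(x_k)-A(x-x_k)\rangle\\
&\qquad-\lambda_k\big[\varphi_1(x)-\varphi_1(x_k)-\langle a,x-x_k\rangle\big]\\
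&\quad\le\big(l\varepsilon_k+\|y_k^*\|\gamma_k+|\lambda_k|\beta_k\big)\big(\|x-x_k\|+|r-r_k|\big).
\end{aligned}$$

Here $\gamma_k\to0$ comes from (2.2) for $\Phi$. In case (i), $\beta_k\to0$ comes from (2.2) for $\varphi_1$. In case (ii), $\beta_k$ is a fixed Lipschitz constant of $\varphi_1$, and $\lambda_k\to0$. The weak-star convergent sequence $\{y_k^*\}$ is bounded, so the coefficient tends to zero in both cases. Therefore

$$(A^*y^*+\lambda a,-\lambda)\in N((\bar x,f(\bar x));\operatorname{epi}f),$$

which gives the inclusions "$\supset$" in (i) and (ii).

As in [9], the opposite inclusions follow by symmetry. On $V$ we have

$$\varphi_2=-\varphi_1\circ\Phi^{-1}+f\circ\Phi^{-1}.$$

The first summand is Lipschitz continuous around $\bar y$, and in case (i) it has the strict derivative $-(A^{-1})^*a$ at $\bar y$. The inclusions just proved thus give $\partial\varphi_2(\bar y)\supset(A^{-1})^*(\partial f(\bar x)-a)$ in case (i) and $\partial^\infty\varphi_2(\bar y)\supset(A^{-1})^*\partial^\infty f(\bar x)$ in case (ii). Applying $A^*$ finishes the proof. □

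The sum rules of [9, Theorem 3.1] are a special case.

**Corollary 4.2.** *Let $g:X\to\mathbb R$ and $\psi:X\to\bar{\mathbb R}$. If $g$ is strictly differentiable at $\bar x$, then*

$$\partial(g+\psi)(\bar x)=g'(\bar x)+\partial\psi(\bar x).$$

*If $g$ is Lipschitz continuous around $\bar x$, then $\partial^\infty(g+\psi)(\bar x)=\partial^\infty\psi(\bar x)$.*

**Proof.** Take $\Phi$ to be the identity in Theorem 4.1. □

The remaining chain rule, [9, Theorem 4.2], now needs no further work with normals.

**Theorem 4.3.** *Let $f(x):=\varphi(x,\Phi(x))$, where $\Phi:X\to Y$ is Lipschitz continuous around $\bar x$ and $\varphi:X\times Y\to\mathbb R$ is strictly differentiable at $(\bar x,\bar y)$ with $\bar y:=\Phi(\bar x)$. Then*

$$\partial f(\bar x)=\varphi'_x(\bar x,\bar y)+\partial\psi(\bar x),\quad\text{where }\psi(x):=\langle\varphi'_y(\bar x,\bar y),\Phi(x)\rangle.$$

**Proof.** Put $g:=f-\psi$. As $x,u\to\bar x$, the assumptions on $\varphi$ and $\Phi$ give

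$$g(x)-g(u)-\langle\varphi'_x(\bar x,\bar y),x-u\rangle=o\big(\|x-u\|+\|\Phi(x)-\Phi(u)\|\big)=o(\|x-u\|).$$

So $g$ has the strict derivative $\varphi'_x(\bar x,\bar y)$ at $\bar x$, and Corollary 4.2 applies to $f=g+\psi$. □
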